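\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tikz}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\Net}{\mathcal N}
\DeclareMathOperator{\out}{out}

\title[The price of cactus partitions]{The price of cactus partitions in sensor placement for observability of linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A standard way to make the structural observability index of a linear system at most $\ell$ is to partition its digraph into cacti of at most $\ell$ states and give each cactus one dedicated sensor. We determine how far the best such partition can be from the best placement of dedicated sensors.

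\noindent (i) If every state may be measured, the worst-case ratio over all systems and all $\ell$ is exactly $4$. It is exactly $3$ for systems with a self-loop at every state, exactly $3$ for systems whose underlying graph is a tree, and exactly $2$ if both conditions hold. The lower bounds come from planar networks with bidirectional edges, and the upper bounds from a polynomial time rounding procedure.

\noindent (ii) If only a pre-specified set of states may be measured, and a partition respecting this set exists, the worst-case ratio lies between $\ell-7\sqrt\ell$ and $\ell$ for every $\ell\ge64$, even with a self-loop at every state.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Sensors in a large network are costly, and their readings are useful only if they reveal the state soon enough. The number of samples needed to reconstruct the state is the observability index. When only the interconnections are known, one works with its generic value, the structural observability index. Dey, Balachandran and Chatterjee \cite{DBC}, following Pequito et al.\ \cite{PPBP}, ask for the fewest dedicated sensors that keep this index at most $\ell$, where the sensors may be confined to a given set of states.

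Their algorithms divide the network into as few \emph{cacti} of at most $\ell$ states as possible, a cactus being a subnetwork that one sensor can observe on its own. This always gives a feasible placement. It was thought to give an optimal one, because of a characterization of the index in \cite{PPBP}, but the necessity part of that characterization has since been refuted; see \cite{HCZ}. The failure of the characterization does not tell us whether partitions waste a few sensors or almost all of them. This leads to our first problem.

\begin{quote}
\textit{Unconstrained Gap Problem:} If every state may be measured, by what factor can the smallest partition into cacti of at most $\ell$ states exceed the smallest number of sensors that achieves index at most $\ell$?
\end{quote}

Call a system \emph{self-damped} if every state has a self-loop, and a \emph{tree system} if its digraph becomes a tree once directions and self-loops are ignored. We obtain the following answers.
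\begin{itemize}[label=$\circ$,leftmargin=*]
\item We construct planar bidirectional systems for which $p$ sensors are optimal while every partition has at least the number of cacti in the second column of Table~\ref{tab} (Theorem~\ref{t:lower}).
\item We show that every feasible placement of $p$ sensors can be turned, in polynomial time, into a partition with at most the number of cacti in the third column (Theorem~\ref{t:upper}). The bound $\ell$ is not relaxed.
\end{itemize}

\begin{table}[h]
\caption{Cacti needed when $p$ sensors are optimal and every state may be measured. The examples exist for all $p\ge2$ and $\ell\ge16p^3$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Class of systems & Example & Upper bound & Supremum of the ratio\\
\midrule
self-damped tree systems & $2p-1$ & $2p-1$ & $2$\\
tree systems & $3p-2$ & $3p-2$ & $3$\\
self-damped systems & $3p-3$ & $3p-2$ & $3$\\
all systems & $4p-4$ & $4p-3$ & $4$\\
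\bottomrule
\end{tabular}
\end{table}

The second problem concerns the location constraints introduced in \cite{DBC}.

\begin{quote}
\textit{Constrained Gap Problem:} How large can the same factor be if sensors are allowed only on a pre-specified set of states, given that some partition respects this set?
\end{quote}

Every feasible placement is trivially within a factor $\ell$ of the optimum. Asymptotically, the best partition guarantees nothing more.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item For every $\ell\ge64$ we construct a self-damped system and a set of admissible states for which the factor is at least $\ell-7\sqrt\ell$ (Theorem~\ref{t:constrained}).
\end{itemize}

Earlier work is reviewed in \S\ref{s:related}, and \S\ref{s:prelim} contains definitions and two lemmas on the index. The two problems are treated in \S\ref{s:free} and \S\ref{s:constrained}, and \S\ref{s:conclusion} lists what remains open.

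\section{Related work}\label{s:related}

Cacti go back to Lin \cite{Lin}. It is asserted in \cite[Theorem~2]{PPBP} that the index is at most $\ell$ precisely when the given sensors root a spanning family of disjoint cacti with at most $\ell$ states each. On this basis, \cite{DBC} gives a linear time algorithm for self-damped trees directed towards a root. It also concludes \cite[Remark~4.4]{DBC} that, for self-damped bidirectional systems, unconstrained placement is the Bounded Component Spanning Forest (BCSF) problem, which asks for a partition of a graph into the fewest connected sets of size at most $\ell$. We confirm that partitions are optimal on those directed trees (Remark~\ref{r:intree}). The passage to BCSF, however, loses a factor of exactly $3$ in the worst case (Remark~\ref{r:bcsf}).

The closest results are the counterexamples of Zhang et al., for which we rely on the account in \cite[\S I and Remark~6]{HCZ}. They show that a given feasible placement need not root such a family of cacti, even in a self-damped system. Han, Cheng and Zhang \cite{HCZ} re-establish the complexity classification of \cite{DBC} without the characterization, and find the optimum for non-dedicated inputs. We compare the two \emph{optima}, so our lower bounds must hold wherever the partition puts its sensors. We know of no earlier constant upper bound on this ratio, nor of a sharp lower bound.

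For self-damped systems a cactus partition is a confluent flow, that is, a flow leaving each vertex along one edge. Chen et al.\ \cite{CKL} make a flow to $k$ fixed sinks confluent at the cost of a factor $1+\ln k$ in congestion, and show that a logarithmic loss is unavoidable. Here the congestion must not increase, new sinks may be opened, and the cycles required by vertices without self-loops must be respected.

We borrow three standard ideas. Ranks are related to disjoint paths in a time-expanded graph, as in \cite{Pol}, and in the system digraph, as in \cite{vdW}. Fractional variables are counted at a vertex of a polytope, as in \cite{LST}. The additional step in our rounding is an upstream-first choice of new sinks, after which no capacity constraint can be tight away from the sinks (Lemma~\ref{l:slack}).

\section{Preliminaries}\label{s:prelim}

Write $[n]=\{1,\dots,n\}$. We consider systems $x(t+1)=\bar Ax(t)$, $y(t)=\bar Cx(t)$, where $\bar A$ is a real matrix with sparsity pattern $A\in\{0,\ast\}^{d\times d}$. The digraph $G(A)$ has the set $\A$ of the $d$ states as its vertices, and an edge $(u,v)$ whenever $A_{vu}=\ast$. A self-loop counts as a cycle and a single vertex counts as a path. For $J\subset\A$, the output matrix $I_J$ reads the coordinates in $J$. The pair $(A,I_J)$ is \emph{structurally observable} if some realization is observable. All the rank conditions below are open conditions, so it does not matter whether free entries are allowed to vanish.

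\begin{theorem}[Lin \cite{Lin}; see {\cite[Theorem~3.2]{DBC}}]\label{t:lin}
The pair $(A,I_J)$ is structurally observable if and only if every vertex has a directed path to $J$ and there is an injective map $\varphi\colon\A\setminus J\to\A$ such that every $(v,\varphi(v))$ is an edge.
\end{theorem}

The second condition is the absence of contractions, restated by Hall's theorem. The edges $(v,\varphi(v))$ partition $\A$ into cycles that avoid $J$ and $|J|$ directed paths, each of which meets $J$ exactly in its last vertex. We call these paths \emph{stems}, and we call the stems and the cycles \emph{blocks}. For a self-damped system we always take $\varphi(v)=v$, so that every block is one vertex.

\subsection{Structural observability index}
The index $\mu(A,I_J)$ is the least $\ell$ such that, for some realization, the matrix $O_\ell$ obtained by stacking $I_J,I_J\bar A,\dots,I_J\bar A^{\ell-1}$ has rank $d$. Counting rows shows that
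\begin{equation}\label{e:count}
\mu(A,I_J)\le\ell\quad\Longrightarrow\quad d\le\ell|J|.
\end{equation}
We need one necessary and one sufficient condition. The necessary one is standard.

\begin{lemma}\label{l:paths}
If $\mu(A,I_J)\le\ell$, then there are directed paths $P_v$ from $v$ to $J$, one for each $v\in\A$, such that every vertex lies on at most $\ell$ of them.
\end{lemma}

\begin{proof}
Form the acyclic digraph on $\A\times\{0,\dots,\ell-1\}$ with an edge of weight $\bar A_{vu}$ from $(u,t)$ to $(v,t+1)$ for each edge $(u,v)$ of $G(A)$. The entry of $O_\ell$ in row $(j,t)$ and column $v$ is the total weight of the paths from $(v,0)$ to $(j,t)$. By the Lindstr\"om--Gessel--Viennot lemma, a minor of this matrix is a signed sum over families of vertex-disjoint paths. A nonzero $d\times d$ minor therefore gives disjoint paths from all the $(v,0)$ to $J\times\{0,\dots,\ell-1\}$. Project them to walks in $G(A)$ and shorten the walks to paths. Each vertex has $\ell$ copies, so it lies on at most $\ell$ of the paths.
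\end{proof}

A set $W$ of vertices is \emph{linked} to $J$ if there are $|W|$ vertex-disjoint directed paths from $W$ to $J$. To \emph{attach a leaf} to $v$ is to add a new vertex with a self-loop and an edge to $v$.

\begin{lemma}\label{l:leaves}
Let $G_0$, the \emph{core}, be a digraph on at most $m$ vertices that is structurally observable from $J$. Let $W_1,\dots,W_k$ be sets linked to $J$ in $G_0$, with repetitions allowed. For each $g\in[k]$ attach one leaf to every vertex of $W_g$. The resulting system satisfies $\mu(A,I_J)\le k+m$, and this remains true if further edges are added.
\end{lemma}

\begin{proof}
For a realization $A_0$ of the core put $T(\theta)=I_J(\theta I-A_0)^{-1}$. Fix $g$, and choose disjoint paths from $W_g$ that meet $J$ only at their ends. If $A_0$ has weight $1$ on their edges and $0$ elsewhere, the columns of $T(1)$ indexed by $W_g$ are distinct unit vectors. These columns of $T(\theta)$ are therefore independent for generic $(A_0,\theta)$. Hence we can choose $A_0$ and distinct reals $\theta_1,\dots,\theta_k$, none an eigenvalue of $A_0$, such that $(A_0,I_J)$ is observable and, for each $g$, the columns $W_g$ of $T(\theta_g)$ are independent.

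Let $(g,v)$ denote the leaf attached to $v\in W_g$. Give its self-loop weight $\theta_g$ and its edge to $v$ weight $1$. Give any further edges weight $0$. Then
\[
w_{g,v}=e_{(g,v)}+(\theta_gI-A_0)^{-1}e_v
\]
is an eigenvector of the whole system with eigenvalue $\theta_g$. Every initial state can be written as $\xi+\sum c_{g,v}w_{g,v}$ with $\xi$ supported on the core, and its output is
\[
y(t)=I_JA_0^t\xi+\sum_{g=1}^k\theta_g^t\eta_g,
\qquad \eta_g=\sum_{v\in W_g}c_{g,v}T(\theta_g)e_v .
\]
Suppose that $y(t)=0$ for $0\le t<k+m$. Let $\chi(z)=\sum_i\chi_iz^i$ be the characteristic polynomial of $A_0$, which has degree at most $m$. By the Cayley--Hamilton theorem,
\[
0=\sum_i\chi_i\,y(t+i)=\sum_{g=1}^k\theta_g^t\,\chi(\theta_g)\,\eta_g
\qquad(0\le t<k).
\]
This is a nonsingular Vandermonde system and $\chi(\theta_g)\ne0$, so every $\eta_g$ vanishes. Thus every $c_{g,v}$ vanishes, and observability of the core gives $\xi=0$.
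\end{proof}

\subsection{Cactus partitions}

\begin{definition}
A set $X\subset\A$ is a \emph{cactus with tip} $x\in X$ if, in the subgraph induced by $X$, every vertex has a directed path to $x$, and $X$ can be partitioned into cycles and one directed path ending at $x$. An \emph{$\ell$-partition} is a partition of $\A$ into cacti of at most $\ell$ vertices each.
\end{definition}

By Theorem~\ref{t:lin}, $X$ is a cactus with tip $x$ exactly when the subsystem on $X$ is structurally observable from $x$. These are the vertex sets of the output cacti of \cite{DBC} for dedicated outputs. For a set $F\subset\A$ of admissible states define
\begin{align*}
\sigma_\ell(A,F)&=\min\{|J| : J\subset F,\ \mu(A,I_J)\le\ell\},\\
\kappa_\ell(A,F)&=\min\{|\Pi| : \Pi\text{ is an $\ell$-partition with all tips in }F\}.
\end{align*}
We omit $F$ when $F=\A$. Thus $\sigma_\ell(A,F)$ and $\sigma_\ell(A)$ are the optimal values of the problems $(\mathcal P_1)$ and $(\mathcal P_1')$ of \cite{DBC}.

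Given an $\ell$-partition, measure its tips and give weight $0$ to all edges between different parts. For generic remaining weights this is a direct sum of observable systems of dimension at most $\ell$, so its index is at most $\ell$. Together with \eqref{e:count}, this shows that whenever $\kappa_\ell(A,F)$ is finite,
\begin{equation}\label{e:trivial}
\sigma_\ell(A,F)\le\kappa_\ell(A,F)\le d\le\ell\,\sigma_\ell(A,F).
\end{equation}

\begin{remark}\label{r:intree}
Suppose that each vertex has at most one out-neighbour other than itself, as in the directed trees of \cite{DBC}. Then $\sigma_\ell(A,F)=\kappa_\ell(A,F)$ for every $F$. Indeed, let $J$ be feasible, and let $X_j$ consist of the vertices whose unique forward path first meets $J$ at $j$. Lemma~\ref{l:paths} gives $|X_j|\le\ell$. Each $X_j$ is a union of blocks, exactly one of which is a stem, so it is a cactus with tip $j$.
\end{remark}

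\section{Unconstrained gap problem}\label{s:free}

The two theorems below show that the supremum of $\kappa_\ell(A)/\sigma_\ell(A)$ over each class is the one stated in Table~\ref{tab}.

\begin{theorem}\label{t:lower}
Let $p\ge2$ and $\ell\ge16p^3$. Each of the following exists with $\sigma_\ell(A)=p$ and with $G(A)$ planar and bidirectional:
\begin{enumerate}[label={\rm(\alph*)}]
\item a self-damped tree system with $\kappa_\ell(A)\ge2p-1$;
\item a tree system with $\kappa_\ell(A)\ge3p-2$;
\item a self-damped system with $\kappa_\ell(A)\ge3p-3$;
\item a system with $\kappa_\ell(A)\ge4p-4$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:upper}
Let $\mu(A,I_J)\le\ell$ and $|J|=p$, and put $N=\lfloor d/(\ell+\frac12)\rfloor$. From $A$, $J$ and $\ell$ one can compute in polynomial time an $\ell$-partition, with unrestricted tips, whose number of parts is at most
\begin{enumerate}[label={\rm(\alph*)}]
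\item $2p-1$ for a self-damped tree system;
\item $3p-2$ for a tree system;
\item $p+2N\le3p-2$ for a self-damped system;
\item $p+3N\le4p-3$ for any system.
\end{enumerate}
\end{theorem}

\subsection{The examples}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
All edges in this proof are bidirectional. Start with the path
\[
s_1,\ h_1,\ s_2,\ h_2,\ \dots,\ h_{p-1},\ s_p,
\]
with a self-loop at each vertex. Put $S=\{s_1,\dots,s_p\}$ and $H=\{h_1,\dots,h_{p-1}\}$, and call the $h_i$ \emph{hubs}. There are two optional modifications, shown in Fig.~\ref{f:core}.
\begin{itemize}
\item[(Y)] For $i\in[p-2]$ add a vertex $y_i$, with a self-loop, adjacent to $h_i$ and $h_{i+1}$.
\item[(Z)] For $i\in[p-1]$ subdivide the edge $h_is_{i+1}$ by a vertex $z_i$, and add vertices $u_i,u_i'$ with edges $z_iu_i$ and $u_iu_i'$. For $j\in[p]$ add two vertices $s_j',s_j''$ adjacent to $s_j$. None of these new vertices has a self-loop.
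\end{itemize}
Use neither modification for (a), (Z) for (b), (Y) for (c), and both for (d). The result is the core. Let $Y$ be the set of the $y_i$ and $U$ the set of the $u_i$; either is empty if its modification is not used.

\begin{figure}[h]
\centering
\begin{tikzpicture}[xscale=1.35,yscale=0.95,every node/.style={inner sep=2pt}]
\node[draw,circle] (s1) at (0,0) {$s_1$};
\node[draw,fill=black!15] (h1) at (1,0) {$h_1$};
\node (z1) at (2,0) {$z_1$};
\node[draw,circle] (s2) at (3,0) {$s_2$};
\node[draw,fill=black!15] (h2) at (4,0) {$h_2$};
\node (z2) at (5,0) {$z_2$};
\node[draw,circle] (s3) at (6,0) {$s_3$};
\node[draw,circle] (y1) at (2.5,1.2) {$y_1$};
\draw (s1)--(h1)--(z1)--(s2)--(h2)--(z2)--(s3) (h1)--(y1)--(h2);
\foreach \i/\x in {1/2,2/5}{
 \node[draw,circle] (u\i) at (\x,-1) {$u_\i$};
 \node (v\i) at (\x,-2) {$u_\i'$};
 \draw (z\i)--(u\i)--(v\i);}
\foreach \j/\x in {1/0,2/3,3/6}{
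 \node (a\j) at (\x-0.3,-1.1) {$s_\j'$};
 \node (b\j) at (\x+0.3,-1.1) {$s_\j''$};
 \draw (a\j)--(s\j)--(b\j);}
\end{tikzpicture}
\caption{The core of example (d) for $p=3$, without its self-loops. Each shaded vertex receives $\ell-a$ leaves and each circled vertex receives $a$ leaves.}\label{f:core}
\end{figure}

Put $m=8p$ and $a=(p-1)m$. The core has fewer than $m$ vertices, and $\ell\ge m+2pa$. Attach $\ell-a$ leaves to each hub and $a$ leaves to each vertex of $S\cup Y\cup U$, and make the leaf edges bidirectional too. The graph is planar. It is a tree without (Y) and self-damped without (Z).

\smallskip
\emph{The optimum is $p$.} Let $J=S$ without (Z), and $J=\{s_1',\dots,s_p'\}$ with (Z). The core is strongly connected. Without (Z) it is self-damped. With (Z) it is partitioned by the stems $s_j''\to s_j\to s_j'$, the two-cycles $h_iz_i$ and $u_iu_i'$, and the self-loops of $Y$. In both cases it is structurally observable from $J$.

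The following sets are linked to $S$.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $Y\cup\{h_i\}$. Send $y_r$ to $h_r$ for $r<i$ and to $h_{r+1}$ for $r\ge i$. Then continue from each hub $h_r$ in use to $s_r$.
\item $H\cup\{s_j\}$. Send $h_r$ to $s_r$ for $r<j$, and to $s_{r+1}$ for $r\ge j$, through $z_r$ if it is present.
\item $H\cup\{u_j\}$. The linking of $H\cup\{s_{j+1}\}$ just described avoids $z_j$, so its trivial path $s_{j+1}$ can be replaced by $u_j\to z_j\to s_{j+1}$.
\end{itemize}
With (Z), the edges $s_j\to s_j'$ extend these linkings to $J$.

Make a list consisting of $m$ copies of $Y\cup\{h_i\}$ for each $i\in[p-1]$ and $a$ copies of $H\cup\{x\}$ for each $x\in S\cup U$. It has at most $2pa\le\ell-m$ entries. Add copies of $H$ until it has exactly $\ell-m$. Each vertex of $S\cup Y\cup U$ occurs in $a$ entries, and each hub occurs in $\ell-m-(p-2)m=\ell-a$ entries. These are the numbers of leaves that we attached, so Lemma~\ref{l:leaves} gives $\mu(A,I_J)\le\ell$. Each pair $h_i,s_i$ carries $\ell$ leaves, so $d>(p-1)\ell$. By \eqref{e:count}, $\sigma_\ell(A)=p$.

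\smallskip
\emph{Every partition is large.} Call the vertices of $M=H\cup S\cup Y\cup U$ \emph{main}. In the four cases $|M|$ equals $2p-1$, $3p-2$, $3p-3$ and $4p-4$. Call the leaves and the vertices $s_j',s_j'',u_i'$ \emph{pendant}. Each pendant vertex has exactly one neighbour other than itself, and that neighbour is main.

Fix an $\ell$-partition. A pendant vertex that is not in the part of its neighbour forms a part by itself, because cacti are connected; call it a \emph{stray}. It suffices to prove that if a part $X$ contains $r\ge2$ main vertices, then at least $r-1$ strays are adjacent to them. Summing over the parts then gives at least $|M|$ parts in total.

Suppose that $X$ contains a hub. Since $\ell-a\ge a$, this hub and any second main vertex of $X$ together carry at least $\ell$ leaves. At most $\ell-r$ of them fit in $X$, so at least $r$ are strays.

Suppose that $X$ contains no hub. After the hubs are deleted, the only main vertices in a common component are the pairs $u_i,s_{i+1}$ under (Z), which are joined through $z_i$. So $r=2$ and $u_i,z_i,s_{i+1}\in X$ for some $i$. If none of $u_i',s_{i+1}',s_{i+1}''$ were a stray, then these three vertices and $z_i$ would be four vertices of $X$ whose only out-neighbours in $X$ are $u_i$ and $s_{i+1}$. This is impossible, since the vertices of a cactus other than its tip have distinct successors on its path and cycles. Hence one of the three is a stray.
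\end{proof}

\subsection{Flows between blocks}
We turn to Theorem~\ref{t:upper}. Fix $J$ and its blocks, and put $\lambda=\ell+\frac12$. By \eqref{e:count}, $N=\lfloor d/\lambda\rfloor\le p-1$.

Let $f$ be a nonnegative function on the edges that join different blocks. Define the \emph{load} of a vertex and of a set of vertices by
\[
L(v)=1+\sum_{e\text{ enters }v}f(e),\qquad L(X)=\sum_{v\in X}L(v).
\]
Let $\out(B)$ be the sum of $f$ over the edges that leave the block $B$. An \emph{exit} of $B$ is such an edge with $f(e)>0$. We call $f$ \emph{acyclic} if the blocks can be ordered so that every exit leads to a later block.

\begin{lemma}\label{l:flow}
There is an acyclic $f_0$ with $L(v)\le\ell$ for every vertex, $\out(B)=L(B)$ for every cycle block, and $0\le L(B)-\out(B)\le\ell$ for every stem.
\end{lemma}

\begin{proof}
Let $f(e)$ count the paths of Lemma~\ref{l:paths} that use $e$. Then $L(v)$ is at most the number of paths containing $v$. Also, $L(B)-\out(B)$ is the number of paths ending in $B$. A cycle block contains no vertex of $J$ and a stem contains one, so the stated equations and inequalities hold.

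While some exits form a directed cycle of blocks, subtract their smallest value from all of them. This increases no load, preserves every $L(B)-\out(B)$, and removes an exit. The process ends with an acyclic function.
\end{proof}

To \emph{cut} a block is to partition it into directed paths, using its own edges. A whole cycle may become one path.

\begin{lemma}\label{l:glue}
Let $f$ be acyclic.
\begin{enumerate}[label={\rm(\roman*)}]
\item A directed path $P$ whose vertices have loads at most $\lambda$ can be cut into at most $2\lfloor L(P)/\lambda\rfloor+1$ paths of load at most $\lambda$.
\item Suppose that some blocks are cut into a total of $K$ paths of load at most $\lambda$, and that every other block $B$ is a cycle with exactly one exit and with $\out(B)=L(B)$. Then there is an $\ell$-partition with $K$ parts.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Start from single vertices and merge consecutive paths as long as the load stays at most $\lambda$. If $k$ paths remain, any two consecutive ones have total load greater than $\lambda$. Hence $\lfloor k/2\rfloor\le\lfloor L(P)/\lambda\rfloor$.

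(ii) From an uncut cycle, follow the exits. By acyclicity we arrive at a vertex of one of the $K$ paths; assign the cycle to that path. Let $X$ consist of a path $R$ and the set $\mathcal C$ of cycles assigned to it. Then $X$ is a cactus whose tip is the last vertex of $R$. The exit of each $B\in\mathcal C$ carries $L(B)$ and enters a vertex of $X$. Therefore
\[
\sum_{B\in\mathcal C}L(B)\le\sum_{v\in X}\bigl(L(v)-1\bigr)=L(R)+\sum_{B\in\mathcal C}L(B)-|X| .
\]
Thus $|X|\le L(R)\le\lambda$, and $|X|\le\ell$ because $|X|$ is an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}(a) and (b)]
Use $f_0$, and let $n$ be the number of blocks. Contracting the blocks of a tree system leaves a tree. An acyclic function uses each edge of that tree in at most one direction, so there are at most $n-1$ exits. Let $\delta(B)$ be the number of exits of $B$, increased by one if $B$ is a stem. Then $\delta(B)\ge1$ and
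\[
\sum_B\bigl(\delta(B)-1\bigr)\le(n-1)+p-n=p-1 .
\]
An exit carries less than the load of its head, so $L(B)\le\delta(B)\ell<\delta(B)\lambda$.

By Lemma~\ref{l:glue}(i), cut each stem $B$ into at most $1+2(\delta(B)-1)$ paths. Cut each cycle block with $\delta(B)\ge2$ into single vertices. In a tree system a cycle has at most two vertices, so this gives at most $2(\delta(B)-1)$ paths. Lemma~\ref{l:glue}(ii) now yields at most $p+2(p-1)$ parts. In a self-damped system every block is one vertex, so there are at most $p+(p-1)$ parts.

The blocks are found by bipartite matching, and the paths of Lemma~\ref{l:paths} by an integral maximum flow with vertex capacities $\ell$. The remaining steps clearly take polynomial time.
\end{proof}

\subsection{Rounding in general networks}
In a general network, many cycle blocks may have several exits. We reduce their number by moving to a vertex of a polytope of flows. This helps only if few capacity constraints are tight there, and we arrange that by first turning certain cycles into sinks.

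Let $E_0$ be the support of $f_0$, and fix an order of the blocks in which all edges of $E_0$ go forward. Write $B(v)$ for the block of $v$. The acyclic network $\Net$ has a source $\alpha$, a sink $\omega$, a node for every block and a separate node for every vertex. Its arcs are
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $\alpha\to B$ of capacity $|B|$, and $B\to\omega$ of infinite capacity, for each block $B$;
\item $B(u)\to v$ of infinite capacity, for each edge $(u,v)\in E_0$;
\item $v\to B(v)$ of capacity $\lambda-1$, for each vertex $v$.
\end{itemize}
For a set $Q$ of cycle blocks, call the stems and the members of $Q$ \emph{terminal}. The network $\Net(Q)$ is obtained from $\Net$ by deleting all arcs that leave a terminal block, except its arc to $\omega$, and deleting the arc to $\omega$ at every other block. We call $Q$ \emph{fillable} if some flow in $\Net(Q)$, of any value, sends at least $\lambda$ along $B\to\omega$ for each $B\in Q$.

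The flows of value $d$ that do so correspond to the points of a polytope $\mathcal P(Q)$. Its variables are $f(e)\ge0$, for the edges $e\in E_0$ that leave nonterminal blocks, and its constraints are
\begin{align}
\out(B)&=L(B)&&\text{for each nonterminal block }B,\label{e:cons}\\
L(v)&\le\lambda&&\text{for each vertex }v,\label{e:cap}\\
L(B)&\ge\lambda&&\text{for each }B\in Q.\label{e:fill}
\end{align}

\begin{algorithm}[h]
\KwIn{$G(A)$, $\ell$, and $J$ with $\mu(A,I_J)\le\ell$.}
\KwOut{An $\ell$-partition.}
\nl Compute the blocks, $f_0$ and the order of the blocks. Set $Q=\emptyset$.

\nl Scan the cycle blocks in order. Add $B$ to $Q$ if $Q\cup\{B\}$ is fillable.

\nl Find a vertex $f$ of $\mathcal P(Q)$.

\nl Cut the terminal blocks, and the blocks with at least two exits under $f$, into paths of load at most $\lambda$, as in the proof below.

\nl Attach the remaining cycles to these paths by Lemma~\ref{l:glue}(ii).
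\caption{From a feasible placement to a cactus partition}\label{alg}
\end{algorithm}

\begin{lemma}\label{l:slack}
Let $Q$ be the set produced by Step~2 of Algorithm~\ref{alg}. Then $\mathcal P(Q)$ is nonempty, and at each of its points every nonterminal block has load strictly less than $\lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:flow}, $f_0$ defines a flow of value $d$ in $\Net$ that enters $\omega$ only from stems. Decompose it into paths, and divert each path to $\omega$ at its first terminal block. This gives a flow of value $d$ in $\Net(Q)$, which is maximum because it saturates the arcs leaving $\alpha$.

The set $Q$ is fillable by construction. Take a flow that witnesses this, and augment it to a maximum flow along shortest augmenting paths. Such a path visits $\omega$ only at its end, so the flow on an arc entering $\omega$ never decreases. The result is a point of $\mathcal P(Q)$.

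Now suppose that $L(B)\ge\lambda$ for a nonterminal block $B$ at some point of $\mathcal P(Q)$. Decompose the corresponding flow into paths. The paths through $B$ have total value $L(B)$. Let $Q'$ consist of the members of $Q$ that precede $B$. Keep the paths whose last block belongs to $Q'$; they avoid $B$, because blocks are visited in increasing order. Keep also the paths through $B$, diverted to $\omega$ at $B$, and discard all others. We obtain a flow in $\Net(Q'\cup\{B\})$ which shows that $Q'\cup\{B\}$ is fillable. But $Q'$ was the current set when $B$ was scanned, so $B$ would have been added to it. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}(c) and (d)]
Let $f$ be a vertex of $\mathcal P(Q)$, extended by zero to the other edges. It is acyclic, since its support lies in $E_0$. The loads of the terminal blocks sum to $d$. Putting $n_B=\lfloor L(B)/\lambda\rfloor$, we get
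\begin{equation}\label{e:budget}
\sum_{B\text{ terminal}}n_B\le N,\qquad\text{and}\qquad n_B\ge1\quad\text{for }B\in Q .
\end{equation}

Call a set \emph{full} if it has load exactly $\lambda$ and is either a single vertex or a member of $Q$. By Lemma~\ref{l:slack}, every full set lies in a terminal block. Distinct full sets are disjoint: all vertex loads are positive, so a full block that contains a full vertex consists of that vertex. Hence the number $t_B$ of full sets in a terminal block $B$ is at most $n_B$. Put $t=\sum_Bt_B$.

Let $n_0$ be the number of nonterminal blocks. At a vertex of the polytope, the number of positive variables is at most the rank of the tight constraints among \eqref{e:cons}--\eqref{e:fill}. Every tight inequality reads $L(R)=\lambda$ for a full set $R$, so this rank is at most $n_0+t$. By \eqref{e:cons}, every nonterminal block has an exit. Thus at most $t$ nonterminal blocks have two or more exits. Each of these has load less than $\lambda$, and we cut it into a single path.

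It remains to cut each terminal block $B$ into $k_B$ paths of load at most $\lambda$. Lemma~\ref{l:glue}(ii) then gives an $\ell$-partition with at most
\[
\sum_{B\text{ terminal}}(k_B+t_B)
\]
parts. In a self-damped system every block is one vertex, so $k_B=1$. By \eqref{e:budget} the sum is then $p+|Q|+t\le p+2N$, which proves (c).

For (d) we apply Lemma~\ref{l:glue}(i) in three cases.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $B$ is a stem. Then $k_B\le2n_B+1$, so $k_B+t_B\le3n_B+1$.
\item $B\in Q$ and $t_B=0$. Delete one edge of the cycle to obtain a path. Since $n_B\ge1$, we get $k_B+t_B\le2n_B+1\le3n_B$.
\item $B\in Q$ and $t_B\ge1$. Use one full set in $B$ as a path. The rest of $B$ is empty or is a path of load $L(B)-\lambda$, so it needs at most $2(n_B-1)+1$ paths. Thus $k_B\le2n_B$ and $k_B+t_B\le3n_B$.
\end{itemize}
There are $p$ stems, so by \eqref{e:budget} the total is at most $p+3N$.

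Each fillability test is one maximum flow computation, in which the arcs to $\omega$ have capacity $\lambda$ at the cycles being tested and $0$ at the stems. Step~3 is a linear program. The algorithm therefore runs in polynomial time.
\end{proof}

\begin{remark}\label{r:bcsf}
In a self-damped bidirectional system the cacti are exactly the connected sets, so $\kappa_\ell(A)$ is the optimal value of the BCSF problem with unit weights. By Theorem~\ref{t:upper}(c), a $\rho$-approximate BCSF solution gives a $3\rho$-approximate solution of $(\mathcal P_1')$. By Theorem~\ref{t:lower}(c), even an exact BCSF solver has no guarantee below $3$. On self-damped bidirectional trees, where the algorithm of \cite{KM} used in \cite{DBC} solves BCSF exactly, the corresponding factor is $2$.
\end{remark}

\section{Constrained gap problem}\label{s:constrained}

Algorithm~\ref{alg} may put a tip on any state. Without this freedom, the trivial bound \eqref{e:trivial} is asymptotically sharp.

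\begin{theorem}\label{t:constrained}
For every $\ell\ge64$ there are a self-damped system and a set $F\subset\A$ such that $\kappa_\ell(A,F)$ is finite and
\[
\kappa_\ell(A,F)\ge(\ell-7\sqrt\ell)\,\sigma_\ell(A,F).
\]
\end{theorem}

\begin{proof}
Put $n=\lfloor\sqrt\ell\rfloor$ and $m=2n+3$. Since $n\ge8$, we have $\ell\ge n^2\ge3m$. The core has $m$ vertices, each with a self-loop: a vertex $b$, the hubs $H=\{h_1,\dots,h_n\}$, and $J=\{s_1,\dots,s_{n+2}\}$. Its other edges, all one-way, are
\[
b\to h_1\to h_2\to\dots\to h_n,\qquad h_i\to s_i\ \ (i\in[n]),\qquad b\to s_{n+1},\qquad b\to s_{n+2}.
\]
Attach $\ell-m$ leaves to $b$, $\ell-2m$ leaves to each hub, and $m$ leaves to each vertex of $J$. Let $F$ consist of $J$, the hub $h_n$, and the leaves of all the hubs.

The core is structurally observable from $J$. Consider the list consisting of $m$ copies of $\{b,s_1,\dots,s_{n+1}\}$, $m$ copies of $H\cup\{b,s_{n+2}\}$, and $\ell-3m$ copies of $H\cup\{b\}$. Each of these $\ell-m$ sets is linked to $J$ by paths with at most one edge. Each core vertex occurs as often as it has leaves. Lemma~\ref{l:leaves} gives $\sigma_\ell(A,F)\le n+2$.

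An $\ell$-partition with tips in $F$ exists. One part consists of $b$, its leaves and $H$; it has tip $h_n$ and $\ell-m+n+1\le\ell$ vertices. Each $s_j$ forms a part with its leaves, and each leaf of a hub forms a part alone.

Now take any $\ell$-partition with tips in $F$. A leaf outside $F$ is not a tip, so it lies in the part of the vertex to which it is attached. In particular, the part $X$ containing $b$ contains the $\ell-m$ leaves of $b$. If $X$ contained some $s_j$, it would also contain the $m$ leaves of $s_j$ and would have more than $\ell$ vertices. The only other vertex of $F$ that $b$ can reach is $h_n$. So $h_n$ is the tip of $X$, and $X$ contains every hub. At most $m$ leaves of hubs fit in $X$, and each of the others is a part by itself. Therefore
\[
\frac{\kappa_\ell(A,F)}{\sigma_\ell(A,F)}
\ge\frac{n(\ell-2m)-m}{n+2}
=\ell-\frac{2\ell}{n+2}-4n-\frac{3}{n+2}
\ge\ell-7\sqrt\ell .\qedhere
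\]
\end{proof}

\subsection{Illustrative example}
By Remark~\ref{r:intree}, partitions are optimal under any constraint if no vertex has two out-neighbours other than itself. One such vertex already makes the ratio unbounded, even in a self-damped tree system.

Take the core $s_1\leftarrow h\to s_2$, with self-loops. Attach $2n$ leaves to $h$ and $n$ leaves to each $s_i$. Let $\ell=2n+3$, and let $F$ consist of $s_1$, $s_2$ and their leaves. Lemma~\ref{l:leaves}, applied to $n$ copies each of $\{h,s_1\}$ and $\{h,s_2\}$, shows that the two sensors $s_1,s_2$ suffice.

In an $\ell$-partition with tips in $F$, the part of $h$ contains the $2n$ leaves of $h$ and exactly one $s_i$. It has room for only one leaf of that $s_i$, so the other $n-1$ are parts by themselves. The other sensor and its leaves need one more part. Thus $\kappa_\ell(A,F)=n+1$. For $n=100$ the system has $403$ states, two sensors suffice, and the best partition uses $101$.

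\section{Concluding remarks}\label{s:conclusion}

We have measured the cost of placing dedicated sensors by means of cactus partitions.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Without location constraints the worst-case factor is $2$ for self-damped tree systems. Dropping either of these two assumptions raises it to $3$, and dropping both raises it to $4$.
\item With location constraints that admit a partition, it is $(1-o(1))\ell$, already for self-damped systems.
\end{itemize}
Transposing $A$ gives the same statements for dedicated actuators and the structural controllability index.

For the two classes of tree systems our unconstrained bounds give the exact largest number of cacti for every $p$. For the other two classes they leave a difference of one cactus. We have also not determined the exact worst-case ratio for a fixed $\ell$. Without constraints, Theorem~\ref{t:lower} shows that it is within $O(\ell^{-1/3})$ of the value in Table~\ref{tab}.

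\end{document}
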